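\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{|#1|}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{The Structured Numerical Rank of\\Square Hankel and Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
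\maketitle

\begin{abstract}
  For every $n\times n$ Hankel or Toeplitz matrix and every $r<n$, a complex
  matrix of the same structure and of rank at most $r$ is shown to exist within
  Frobenius distance $\OO(n\log^3n)\,\sigma_{r+1}$. The rank is not relaxed, and
  nothing is assumed about definiteness or gaps between singular values. The
  factor is optimal up to logarithms in the worst case over $r$, since a factor
  $n/5$ is needed for $r=n-2$, even in the spectral norm. A real matrix has a
  real approximation with the factor $\OO(n^{3/2}\sqrt{r+1})$. The
  approximations are computed from the singular value decomposition by a
  randomized algorithm with polynomially many exact arithmetic operations. For
  $m\times3m$ Hankel matrices the factor can be exponential in $m$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A matrix is said to have numerical rank $r$ when $\sigma_r$ lies above a
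tolerance and $\sigma_{r+1}$ is at most of the order of that tolerance, where
$\sigma_1\ge\sigma_2\ge\ldots$ are its singular values. The notion is justified
by the Eckart--Young theorem, according to which a perturbation of norm
$\sigma_{r+1}$ reduces the rank to $r$. Gaussian elimination with maximum volume
pivots finds such an index, and a perturbation that is larger only by a
polynomial factor \cite{schork2018,damle2024}.

For a structured matrix this justification is incomplete, because the
perturbation need not have the structure. Schork and Gondzio \cite{schork2018}
motivate their algorithm by the Toeplitz matrix
\begin{equation*}
  \bmat{1&-1&\cdots&-1\\ &1&\ddots&\vdots\\ &&\ddots&-1\\ &&&1}
\end{equation*}
of order $n$ and numerical rank $n-1$. Discarding the Schur complement of their
pivot block changes only the lower left entry, so the result is again Toeplitz.
This is an accident of the example. In general neither elimination nor a
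truncated singular value decomposition (SVD) keeps the structure. In system
identification and exponential fitting the structured perturbation is the one
that matters, since it is a change of the data after which a model of order $r$
fits exactly \cite{markovsky2008}. The question is therefore whether a small
$\sigma_{r+1}$ implies that a \emph{structured} matrix of rank at most $r$ is
nearby.

This paper answers the question for square Hankel and Toeplitz matrices. For
every such $H$ of order $n$ and every $r<n$ there is a complex matrix $\hat H$ of
the same structure with
\begin{equation}
  \label{eq:main}
  \rank\hat H\le r\quad\text{and}\quad
  \norm{H-\hat H}_F=\OO(n\log^3n)\,\sigma_{r+1}(H).
\end{equation}
If $H$ is real, then $\hat H$ can be taken real with the factor
$\OO(n^{3/2}\sqrt{r+1})$. An example with $r=n-2$ shows that the factor in
\eqref{eq:main} must grow linearly with $n$. A second example shows that no
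polynomial factor suffices for $m\times3m$ matrices. Thus in the square case,
but not in general, the rank revealed by an unstructured factorization is also
the structured numerical rank, up to a polynomial change of the tolerance.

Finding the nearest structured matrix of given rank is the structured low rank
approximation problem \cite{chu2003,markovsky2008}. It is usually treated by
alternating projections \cite{cadzow1988} or by local optimization. For infinite
Hankel matrices the spectral distance equals $\sigma_{r+1}$ by the theorem of
Adamjan, Arov and Krein \cite{aak1971}. For finite real matrices Rump
\cite{rump2003} proved the same for $r=n-1$, and the case $r=1$ is analysed in
\cite{knirsch2021}. Positive semidefinite Toeplitz matrices have nearly optimal
Toeplitz approximations if the rank may grow by logarithmic factors
\cite{kapralov2023}. To the author's knowledge, no polynomial bound was known
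for general matrices at every prescribed rank. Since $\sigma_{r+1}$ is a lower
bound on the distance, the algorithm below approximates the structured problem
within the factor in \eqref{eq:main}, in both the spectral and the Frobenius
norm.

The proof rests on several known tools. These are the displacement equation used
for fast Gaussian elimination \cite{gko1995}, the connection between Hankel
matrices and rational interpolation \cite{fiedler1984}, the construction of a
rational function from a projected pencil \cite{mayo2007}, sketched linear
systems \cite{sarlos2006}, and the singular value decay of matrices with low
displacement rank \cite{beckermann2017}. The new step is to complete the pencil
by random rows whose distribution is fitted to the displacement of the discarded
part of $H$. The resulting error bound does not involve the large singular
values at all.

Reversing the columns turns a Toeplitz matrix into a Hankel matrix and preserves
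the singular values, so only Hankel matrices $H=(h_{s+t})_{s,t=0}^{n-1}$ with
$n\ge2$ are discussed. A vector $a\in\CC^n$ is identified with the polynomial
$a(z)=\sum_{t<n}a_tz^t$, and $\e^Ta=a_{n-1}$. We put $h_{2n-1}=0$ and
$h(F)=\sum_th_tF_t$ for polynomials $F$ of degree less than $2n$, so that
\begin{equation*}
  a^THb=h(ab).
\end{equation*}
The Euclidean and the spectral norm are written $\norm{\cdot}$. The superscripts
$T$, $*$ and $\dagger$ denote transpose, conjugate transpose and pseudoinverse.
Logarithms are natural, and all constants hidden by $\OO(\cdot)$ are absolute.

\section{Displacement and Rational Functions}
\label{sec:displacement}

Fix $\varphi\in\CC$ with $\abs{\varphi}=1$. The \emph{nodes} are the $2n$ roots
of $\omega(z)=z^{2n}-\varphi^2$. They split into the sets
\begin{equation*}
  \X=\{x:x^n=\varphi\},\qquad\Y=\{y:y^n=-\varphi\}.
\end{equation*}
Define unitary matrices $Z_\pm$ and vectors $g_\pm$ by
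\begin{equation*}
  Z_\pm a=za-a_{n-1}(z^n\mp\varphi),\qquad g_\pm^Ta=h\big((z^n\pm\varphi)a\big).
\end{equation*}
For $\abs{\zeta}=1$ let $\ell_\zeta=(z^n-\zeta^n)/(z-\zeta)$. Then
\begin{equation*}
  \e^T\ell_\zeta=1,\qquad\norm{\ell_\zeta}^2=n,\qquad
  \abs{\ell_\zeta^*a}=\abs{a(\zeta)}.
\end{equation*}
Moreover $Z_+\ell_x=x\ell_x$ for $x\in\X$ and $Z_-\ell_y=y\ell_y$ for $y\in\Y$,
so each of the two families is an orthogonal basis of $\CC^n$. Expanding
$h((Z_+a)b)-h(a(Z_-b))$ gives the displacement equation
\begin{equation}
  \label{eq:displacement}
  Z_+^TH-HZ_-=g_+\e^T-\e g_-^T.
\end{equation}
The matrix $H$ will be represented by the values
$f(\zeta)=h(\omega/(z-\zeta))$ at the nodes. They satisfy
\begin{equation}
  \label{eq:values}
  f(x)=g_+^T\ell_x\quad(x\in\X),\qquad f(y)=g_-^T\ell_y\quad(y\in\Y).
\end{equation}
The first lemma is a form of the classical fact that rational data give Hankel
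matrices of low rank.

\begin{lemma}
  \label{lem:rational}
  Let $p$ and $q\neq0$ be polynomials of degree at most $k<n$, and let $\hat f$
  satisfy $\hat f(\zeta)q(\zeta)=p(\zeta)$ at all nodes. Let $\hat H$ be the
  Hankel matrix with entries
  \begin{equation}
    \label{eq:hhat}
    \hat h_t=\sum_\zeta\frac{\hat f(\zeta)\zeta^t}{\omega'(\zeta)}.
  \end{equation}
  Then $\rank\hat H\le k$ and
  $\norm{H-\hat H}_F^2\le\frac12\sum_\zeta\abs{f(\zeta)-\hat f(\zeta)}^2$.
\end{lemma}
\begin{proof}
  If $\deg F\le2n-2-k$, then
  $\hat h(qF)=\sum_\zeta p(\zeta)F(\zeta)/\omega'(\zeta)$. By Lagrange
  interpolation this is the coefficient of $z^{2n-1}$ in $pF$, which is zero.
  Hence $q,zq,\ldots,z^{n-1-k}q$ lie in the kernel of $\hat H$.

  Lagrange interpolation also shows that \eqref{eq:hhat} with $f$ in place of
  $\hat f$ gives $h_t$. Since $\abs{\omega'(\zeta)}=2n$, Parseval's identity
  yields
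  \begin{equation*}
    \sum_{t<2n}\abs{h_t-\hat h_t}^2
    =\frac1{2n}\sum_\zeta\abs{f(\zeta)-\hat f(\zeta)}^2.
  \end{equation*}
  Each $h_t$ occurs at most $n$ times in $H$.
\end{proof}

The second lemma bounds the entries of a random oblique projector independently
of the dimension. A Gaussian matrix has independent standard real or standard
complex normal entries.

\begin{lemma}
  \label{lem:projector}
  Let $W\in\CC^{d\times\nu}$ have orthonormal columns, let $u,v\in\CC^d$ be unit
  vectors and let $\Omega$ be a $\nu\times d$ Gaussian matrix. Then $\Omega W$
  is almost surely nonsingular. For $P=W(\Omega W)^{-1}\Omega$, $\chi=u^TPv$ and
  $t>0$,
  \begin{enumerate}
  \item[(i)] $\PP(\abs{\chi}>1+t)\le1/(1+t^2)$ if $\Omega$ is complex,
  \item[(ii)] $\PP(\abs{\chi}>t)=\OO(1/t)$ if $\Omega$ is real.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For $\nu=0$ we have $P=0$, so let $\nu\ge1$. The polynomial $\det(\Omega W)$
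  equals $1$ at $\Omega=W^*$. It is therefore nonzero almost surely in both
  cases.

  (i) Let $v'=v-WW^*v$. Then $\chi=u^TWW^*v+u^TPv'$, and the first term is at
  most $1$ in modulus. The vector $\Omega v'$ is independent of the Gaussian
  matrix $\Omega W$. By unitary invariance the second term is distributed as
  $\norm{W^Tu}\norm{v'}\,(G^{-1}\xi)_1$, where $\bmat{G&\xi}$ is a
  $\nu\times(\nu+1)$ Gaussian matrix. Up to sign, $(G^{-1}\xi)_1$ is the ratio
  of two coordinates of a null vector of that matrix, and the null space is a
  uniformly distributed line. Hence it is distributed as the ratio of two
  independent complex normal variables, whose modulus exceeds $t$ with
  probability $1/(1+t^2)$.

  (ii) We may assume that $t\ge4$. Write $\chi=\tr(Pvu^T)$. The real and
  imaginary parts of $u$ and $v$ span a real space of dimension at most four.
  By polarization, $vu^T$ is therefore a combination of $\OO(1)$ matrices of the
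  forms $N=cc^T$ and $N=c\tilde c^T-\tilde cc^T$, with real orthonormal
  $c,\tilde c$ and coefficients of size $\OO(1)$. It suffices to prove the tail
  bound for
  \begin{equation*}
    \tr(PN)=\frac{D'(0)}{D(0)},\qquad D(\theta)=\det(\Omega e^{\theta N}W).
  \end{equation*}

  Let $N=cc^T$. Condition on $\Omega(I-N)$, which is independent of
  $\xi=\Omega c$. Then $D(\theta)=\delta+e^\theta\alpha^T\xi$ with a fixed
  scalar $\delta$ and a fixed complex vector $\alpha$, which we may assume to be
  nonzero. Project $\xi$ onto the span of the real and imaginary parts of
  $\alpha$, condition also on the direction of the projection, and call its
  length $R$. Then $\tr(PN)=R/(R+\delta')$ for a fixed $\delta'\in\CC$. If this
  exceeds $t$ in modulus, then $\abs{1-\abs{\delta'}/R}<1/t$, which confines
  $\log R$ to an interval of length $\OO(1/t)$. Since $R$ is the length of a
  standard normal vector in dimension one or two, $\log R$ has a bounded
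  density.

  Let $N=c\tilde c^T-\tilde cc^T$. Then $e^{\theta N}$ is a plane rotation and
  $D(\theta)=e^{-2i\theta}Q(e^{i\theta})$ for a polynomial $Q$ of degree at most
  four, which is almost surely nonzero. With its roots $z_j$,
  \begin{equation*}
    \abs{D'(\theta)/D(\theta)}\le2+\sum_j\abs{e^{i\theta}-z_j}^{-1}.
  \end{equation*}
  This exceeds $t$ on a subset of $[0,2\pi)$ of measure $\OO(1/t)$. Because
  $\Omega e^{\theta N}$ is distributed as $\Omega$, averaging over $\theta$ gives
  the same bound for the probability at $\theta=0$.
\end{proof}

\section{Rank Reducing Algorithm}
\label{sec:algorithm}

This section constructs the polynomials $p$ and $q$ for
Lemma~\ref{lem:rational}. Assume that $\sigma_{r+1}>0$, since otherwise
$\hat H=H$ will do. Let $k$ be the largest index in $\{1,\ldots,r\}$ with
\begin{equation}
  \label{eq:gap}
  \sigma_k^2\ge(1+1/n)\,\sigma_{k+1}^2,
\end{equation}
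and let $k=0$ if there is none. Then
\begin{equation}
  \label{eq:tau}
  \tau:=\sigma_{k+1}\le(1+1/n)^{r/2}\sigma_{r+1}\le2\sigma_{r+1}.
\end{equation}
If $k=0$, then $\hat H=0$ has error at most $\sqrt n\,\tau$. So let $k\ge1$.

Let the columns of $V$ be the first $k$ right singular vectors of $H$, let
$\Pi=I-VV^*$ and let $\K$ be the range of $\Pi$. By \eqref{eq:gap}, $\Pi$ is a
polynomial in $H^*H$. As $H=H^T$, the matrix $\Pi^T$ is the same polynomial in
$HH^*$. The part of $H$ that a truncated SVD discards is therefore
\begin{equation*}
  E=H\Pi=\Pi^TH=E^T,\qquad\norm{E}=\tau.
\end{equation*}
Its displacement $\Delta=Z_+^TE-EZ_-$ splits as
\begin{equation*}
  \Delta=\Pi^T\Delta\Pi+C_+^TE-EC_-,\qquad C_\pm=\Pi Z_\pm(I-\Pi).
\end{equation*}
The first term equals $\Pi^T(Z_+^TH-HZ_-)\Pi$. It has rank at most two by
\eqref{eq:displacement}, and norm at most $2\tau$. Its SVD gives a factorization
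$A_0^TB_0$ with $2\times n$ matrices $A_0=A_0\Pi$ and $B_0=B_0\Pi$ of norm at
most $\sqrt{2\tau}$.

The matrices $C_\pm$ have norm at most $1$ and rank at most $k$. Let $u_j^\pm$
be their left singular vectors for the nonzero singular values
$\sigma_j(C_\pm)$. For weights $w_j\ge1$ put
$D_\pm=\sum_j\sqrt{w_j}\,u_j^\pm(u_j^\pm)^*$. Since
$D_\pm^\dagger D_\pm C_\pm=C_\pm$,
\begin{equation}
  \label{eq:factors}
  \Delta=A^TB,\qquad
  A=\bmat{A_0\\ \tau^{1/2}D_+C_+\\ \tau^{-1/2}(D_-^\dagger)^TE},\qquad
  B=\bmat{B_0\\ \tau^{-1/2}(D_+^\dagger)^TE\\ -\tau^{1/2}D_-C_-}.
\end{equation}

For $\abs{\zeta}=1$ define
\begin{equation*}
  \lambda(\zeta)=\frac1n\norm{\Pi\ell_\zeta}^2
  =\frac1n\max\{\abs{a(\zeta)}^2:a\in\K,\ \norm{a}=1\}\in[0,1].
\end{equation*}
A node is called \emph{regular} if $\lambda(\zeta)>0$. Regular nodes exist
because $\K\neq\{0\}$. For a regular node let $\kappa_\zeta$ be the shortest
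vector in $\K$ with $\kappa_\zeta(\zeta)=-2\zeta^n$, so that
$\norm{\kappa_\zeta}^2=4/(n\lambda(\zeta))$. Put
\begin{align*}
  a_x&=\ell_x, & b_x&=(Z_--xI)^{-1}\kappa_x &&(x\in\X),\\
  a_y&=(Z_+-yI)^{-1}\kappa_y, & b_y&=\ell_y &&(y\in\Y).
\end{align*}
For any $a$ and $b$, the definition of $Z_\pm$ gives the values
\begin{equation}
  \label{eq:evaluate}
  \big((Z_--xI)b\big)(x)=-2x^n\,\e^Tb,\qquad
  \big((Z_+-yI)a\big)(y)=-2y^n\,\e^Ta.
\end{equation}
Hence at every regular node
\begin{equation}
  \label{eq:ab}
  \e^Ta_\zeta=\e^Tb_\zeta=1,\qquad(Z_+-\zeta I)a_\zeta\in\K,\qquad
  (Z_--\zeta I)b_\zeta\in\K.
\end{equation}
The error at $\zeta$ will be governed by
\begin{equation*}
  s_\zeta=\norm{Aa_\zeta}\,\norm{Bb_\zeta}.
\end{equation*}
At the remaining nodes put $s_\zeta=0$. Finally, let $\tilde B$ be $B$ with the
rows of $\eps I$ appended, and let $\tilde A$ be $A$ with $n$ zero rows
appended. Here $\eps>0$ is so small that
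$\eps\norm{Aa_\zeta}\norm{b_\zeta}\le\tau$ at all regular nodes. Then
$\Delta=\tilde A^T\tilde B$, the matrix $\tilde B$ has full column rank, and
$\norm{\tilde Aa_\zeta}\norm{\tilde Bb_\zeta}\le s_\zeta+\tau$.

Algorithm~\ref{alg:reduce} has two versions. The \emph{complex version} draws
$\varphi$ uniformly from the unit circle and uses $w_j=j$ and a complex
$\Omega$. The \emph{real version}, for real $H$, uses $\varphi=1$, $w_j=1$, real
SVDs and a real $\Omega$. Apart from four SVDs and the random choices, either
version takes polynomially many operations.

\begin{algorithm}
  \caption{\texttt{reduce\_rank}}
  \label{alg:reduce}
  \begin{algorithmic}[1]
    \Require Hankel matrix $H$ of order $n$, $0\le r<n$
    \State If $\sigma_{r+1}=0$, return $H$
    \State Determine $k$ from \eqref{eq:gap}; if $k=0$, return $0$
    \State Choose $\varphi$ and build $V$ and $\tilde B$
    \State Draw a Gaussian matrix $\Omega$ with $\nu=n-k-1$ rows
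    \State Let $M(z)=\bmat{V^*(Z_--zI)\\ \Omega\tilde B}$,
    $\ p(z)=\det\bmat{M(z)\\ g_-^T}$, $\ q(z)=\det\bmat{M(z)\\ \e^T}$
    \State Let $\hat f=p/q$ at the regular nodes and $\hat f=f$ at the others
    \State Return $\hat H$ from \eqref{eq:hhat}
  \end{algorithmic}
\end{algorithm}

\begin{lemma}
  \label{lem:algorithm}
  For fixed $\varphi$, Algorithm~\ref{alg:reduce} is almost surely well defined
  and $\rank\hat H\le k$. In the real version $\hat H$ is real. At each regular
  node
  \begin{equation}
    \label{eq:pointwise}
    \abs{f(\zeta)-\hat f(\zeta)}\le(s_\zeta+\tau)(1+\abs{\chi_\zeta}),
  \end{equation}
  where $\chi_\zeta$ obeys the tail bound of Lemma~\ref{lem:projector}.
\end{lemma}
\begin{proof}
  Only $k$ rows of $M$ depend on $z$, so $p$ and $q$ have degree at most $k$.

  Suppose that $(Z_+-\zeta I)a\in\K$ and $(Z_--\zeta I)b\in\K$. Then $H$ can be
  replaced by $E$ on the right-hand side of
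  \begin{equation*}
    a^T(Z_+^TH-HZ_-)b=\big((Z_+-\zeta I)a\big)^THb-a^TH(Z_--\zeta I)b,
  \end{equation*}
  and \eqref{eq:displacement} becomes
  \begin{equation}
    \label{eq:key}
    (g_+^Ta)(\e^Tb)-(\e^Ta)(g_-^Tb)=a^T\Delta b.
  \end{equation}

  Consider a regular node $\zeta$. The matrix $V^*(Z_--\zeta I)$ has rank $k$.
  For $\zeta\in\X$ this holds because $Z_--\zeta I$ is nonsingular. For
  $\zeta\in\Y$ it holds because the left null space of $Z_--\zeta I$ is spanned
  by $\ell_\zeta^*$, and $\ell_\zeta$ is not in the range of $V$. By
  \eqref{eq:ab} the kernel of $V^*(Z_--\zeta I)$ contains $b_\zeta$, so its
  subspace $\mathcal S$ on which $\e^T$ vanishes has dimension $\nu$. Let the
  columns of $W$ be an orthonormal basis of $\tilde B\mathcal S$.

  Almost surely $\Omega W$ is nonsingular. Then $\Omega\tilde B$ is injective on
  $\mathcal S$, which means that $q(\zeta)\neq0$. Let $b$ solve $M(\zeta)b=0$ and
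  $\e^Tb=1$. By Cramer's rule $\hat f(\zeta)=g_-^Tb$. From
  $b-b_\zeta\in\mathcal S$ and $\Omega\tilde Bb=0$ we get
  \begin{equation}
    \label{eq:correction}
    \tilde B(b-b_\zeta)=-P\tilde Bb_\zeta,\qquad P=W(\Omega W)^{-1}\Omega.
  \end{equation}
  Apply \eqref{eq:key} to the pair $(a_\zeta,b)$, and for $\zeta\in\Y$ also to
  $(a_\zeta,b_\zeta)$. Together with \eqref{eq:values} this gives
  \begin{equation*}
    f(\zeta)-\hat f(\zeta)=
    \begin{cases}
      a_\zeta^T\Delta b_\zeta+a_\zeta^T\Delta(b-b_\zeta), & \zeta\in\X,\\
      a_\zeta^T\Delta(b-b_\zeta), & \zeta\in\Y.
    \end{cases}
  \end{equation*}
  Substituting $\Delta=\tilde A^T\tilde B$ and \eqref{eq:correction} proves
  \eqref{eq:pointwise} with $\chi_\zeta=u^TPv$, where $u$ and $v$ are unit
  vectors in the directions of $\tilde Aa_\zeta$ and $\tilde Bb_\zeta$. (If
  $\tilde Aa_\zeta=0$, take any $u$.) None of $u$, $v$ and $W$ depends on
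  $\Omega$.

  Now consider a node that is not regular, so that $\Pi\ell_\zeta=0$. We show
  that $p(\zeta)=q(\zeta)=0$. If $\zeta\in\Y$, then $\ell_\zeta$ is in the range
  of $V$ and the first $k$ rows of $M(\zeta)$ are dependent. If $\zeta\in\X$,
  take $b\neq0$ with $M(\zeta)b=0$. The polynomial $(Z_--\zeta I)b$ lies in $\K$
  and thus vanishes at $\zeta$, so $\e^Tb=0$ by \eqref{eq:evaluate}. Then
  \eqref{eq:key} with $a=\ell_\zeta$ gives
  $g_-^Tb=\ell_\zeta^TE(Z_--\zeta I)b=0$, because $E\ell_\zeta=0$. Hence both
  determinants vanish.

  It follows that $q\neq0$ and $\hat fq=p$ at all nodes, and
  Lemma~\ref{lem:rational} gives the rank bound. In the real version $p$ and $q$
  are real, and complex conjugation preserves the sets of nodes and of regular
  nodes. Therefore $\hat f(\bar\zeta)=\overline{\hat f(\zeta)}$, and
  \eqref{eq:hhat} is real.
\end{proof}

\section{Bounds on $\norm{H-\hat H}_F$}
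\label{sec:bounds}

By Lemmas~\ref{lem:rational} and \ref{lem:algorithm}, the error of the algorithm
is controlled by the numbers $s_\zeta$. Estimating them leads to the main
result.

\begin{theorem}
  \label{thm:main}
  Let $H$ be a complex $n\times n$ Hankel matrix, $n\ge2$, and let $0\le r<n$.
  \begin{enumerate}
  \item[(i)] There is a complex Hankel matrix $\hat H$ of rank at most $r$ with
    \begin{equation*}
      \norm{H-\hat H}_F=\OO(n\log^3n)\,\sigma_{r+1}(H).
    \end{equation*}
  \item[(ii)] If $H$ is real, there is a real Hankel matrix $\hat H$ of rank at
    most $r$ with
    \begin{equation*}
      \norm{H-\hat H}_F=\OO\big(n^{3/2}\sqrt{r+1}\big)\,\sigma_{r+1}(H).
    \end{equation*}
  \end{enumerate}
  The respective version of Algorithm~\ref{alg:reduce} returns such a matrix with
  probability at least $1/2$. Both statements hold for Toeplitz matrices as
  well.
\end{theorem}

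Define
\begin{equation*}
  m_x=\norm{A\ell_x}^2/n\quad(x\in\X),\qquad
  m_y=\norm{B\ell_y}^2/n\quad(y\in\Y).
\end{equation*}
In what follows $C$, $D$ and $u_j$ carry the sign $+$ at nodes in $\X$ and the
sign $-$ at nodes in $\Y$. Since
$C\ell_\zeta=\zeta\Pi\ell_\zeta-\Pi Z_\pm\Pi\ell_\zeta$, and since $A_0$, $B_0$
and $E$ are unchanged by multiplication with $\Pi$ from the right,
\begin{equation}
  \label{eq:local}
  \norm{C\ell_\zeta}^2\le4n\lambda(\zeta),\qquad
  m_\zeta\le3\tau\lambda(\zeta)+\frac\tau n\norm{DC\ell_\zeta}^2.
\end{equation}
In particular $m_\zeta=0$ if $\zeta$ is not regular. We can thus write
$m_\zeta=\tau\lambda(\zeta)\Lambda(\zeta)$, with $\Lambda(\zeta)=0$ at such
nodes. The point of the next lemma is that the factor $\lambda(\zeta)$, which can
be exponentially small, cancels against the norm of $\kappa_\zeta$.

\begin{lemma}
  \label{lem:sum}
  With $\zeta$ and $\eta$ running over the nodes,
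  \begin{equation}
    \label{eq:sum}
    \sum_\zeta s_\zeta^2\le4\tau\sum_\eta m_\eta
    \sum_{\zeta\neq\eta}\frac{\Lambda(\zeta)}{\abs{\zeta-\eta}^2}.
  \end{equation}
  Furthermore
  \begin{equation}
    \label{eq:mass}
    \sum_\eta m_\eta\le8\tau+\tau\sum_{j=1}^k
    \Big(w_j\sigma_j(C_+)^2+w_j\sigma_j(C_-)^2+\frac2{w_j}\Big).
  \end{equation}
\end{lemma}
\begin{proof}
  Let $x\in\X$ be regular. Computing the Frobenius norm in the orthonormal basis
  $\ell_y/\sqrt n$ gives
  \begin{equation*}
    \norm{Bb_x}^2\le\norm{\kappa_x}^2\,\norm{B(Z_--xI)^{-1}}_F^2
    =\frac4{n\lambda(x)}\sum_{y\in\Y}\frac{m_y}{\abs{x-y}^2}.
  \end{equation*}
  Multiply this by $\norm{Aa_x}^2=n\tau\lambda(x)\Lambda(x)$. The nodes in $\Y$
  are treated in the same way with $A$ and $B$ exchanged, and summation gives
  \eqref{eq:sum}. The left-hand side of \eqref{eq:mass} equals
  $\norm{A}_F^2+\norm{B}_F^2$, which is bounded block by block from
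  \eqref{eq:factors}.
\end{proof}

The $j$-th neighbour of a node on either side has distance at least $2j/n$ for
$j\le n$. Therefore
\begin{equation}
  \label{eq:distances}
  \sum_{\zeta\neq\eta}\abs{\zeta-\eta}^{-2}=\OO(n^2),\qquad
  \sum_{\zeta\neq\eta}\abs{\zeta-\eta}^{-1}=\OO(n\log n).
\end{equation}
These estimates suffice for the real version. The complex version also uses that
$\K$ is almost invariant under the shifts, apart from a few directions. The
proof is the standard alternating direction argument, see
\cite{beckermann2017}, and is included to keep the paper self-contained.

\begin{lemma}
  \label{lem:decay}
  Let $J=\lceil\log_2(2n+1)\rceil$. Then $\sigma_j(C_\pm)\le3^{-l}$ for all
  integers $l\ge0$ and $j>4Jl$.
\end{lemma}
\begin{proof}
  Let $(Z,Z')$ be $(Z_-,Z_+)$ or $(Z_+,Z_-)$. By \eqref{eq:displacement} or its
  transpose, $R=HZ-Z'^TH$ has rank at most two. The same holds for
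  $ZR^*Z'^T=H^*Z'^T-ZH^*$. With $G=H^*H$ it follows that
  \begin{equation*}
    GZ-ZG=H^*R+(H^*Z'^T-ZH^*)H
  \end{equation*}
  has rank at most four. Let $G_1$ and $G_2$ be the restrictions of $G$ to $\K$
  and $\K^\perp$, and regard $X=\Pi Z(I-\Pi)$ as a map from $\K^\perp$ to $\K$.
  Then $\rank(G_1X-XG_2)\le4$.

  Let $c=(\sigma_k^2+\sigma_{k+1}^2)/2$. For $t>0$ put $\alpha=c-t$,
  $\beta=c+t$ and
  \begin{equation*}
    X'=(G_1-\alpha I)(G_1-\beta I)^{-1}\,X\,(G_2-\beta I)(G_2-\alpha I)^{-1}.
  \end{equation*}
  Then $\rank(G_1X'-X'G_2)\le4$, and
  \begin{equation*}
    X'-X=(\alpha-\beta)(G_1-\beta I)^{-1}(G_1X-XG_2)(G_2-\alpha I)^{-1}
  \end{equation*}
  has rank at most four. The factors on both sides of $X$ in $X'$ are
  contractions, because the spectrum of $G_1$ lies below $c$ and that of $G_2$
  above $c$.

  Apply this step successively with $t_i=2^i(\sigma_k^2-\sigma_{k+1}^2)/2$ for
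  $i=0,\ldots,J-1$. By \eqref{eq:gap}, each eigenvalue $\gamma$ of $G_1$
  satisfies $t_0\le c-\gamma\le(2n+1)t_0$. Hence $t_i\le c-\gamma\le2t_i$ for some
  $i$, and in that step $\abs{\gamma-\alpha}/\abs{\gamma-\beta}\le1/3$. The $J$
  steps therefore divide the norm by at least three and change the matrix by rank
  at most $4J$. Repeating them $l$ times proves the claim.
\end{proof}

\begin{corollary}
  \label{cor:weights}
  For $w_j=j$ we have $\sum_\eta m_\eta=\OO(\tau\log^2n)$, and at regular nodes
  \begin{equation*}
    \Lambda(\zeta)=\OO\big(\min\{n,\ \log n\cdot\log(n/\lambda(\zeta))\}\big).
  \end{equation*}
\end{corollary}
\begin{proof}
  By Lemma~\ref{lem:decay}, $\sum_jj\,\sigma_j(C_\pm)^2=\OO(J^2)$, so the first
  claim follows from \eqref{eq:mass}. The bound $\Lambda(\zeta)=\OO(n)$ follows
  from \eqref{eq:local} and $\norm{D}^2\le n$. Write $\lambda=\lambda(\zeta)$ and
  let $j_0=4J\lceil\log(n/\lambda)\rceil$. Then $\sigma_j(C)\le\lambda/n$ for
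  $j>j_0$, and
  \begin{equation*}
    \norm{DC\ell_\zeta}^2=\sum_jj\,\abs{u_j^*C\ell_\zeta}^2
    \le4j_0n\lambda+n\sum_{j>j_0}j\,\sigma_j(C)^2\le(4j_0+1)\,n\lambda.
  \end{equation*}
  Thus $\Lambda(\zeta)\le4j_0+4$ by \eqref{eq:local}.
\end{proof}

It remains to limit how fast $\lambda$ can decrease along the circle, which is
the reason for choosing $\varphi$ at random. We use the following minimum
modulus theorem, a consequence of Cartan's lemma
\cite[Chapter~I, Theorem~11]{levin1964}. Let $\Phi$ be holomorphic on
$\abs{z}\le2eR$ with $\Phi(0)=1$, and let $0<\delta\le1$. Then
\begin{equation}
  \label{eq:cartan}
  \log\abs{\Phi(z)}\ge-\Big(2+\log\frac{3e}{2\delta}\Big)
  \log\max_{\abs{z'}=2eR}\abs{\Phi(z')}
\end{equation}
for all $\abs{z}\le R$ outside a family of discs whose radii sum to at most
$4\delta R$.

\begin{lemma}
  \label{lem:rotation}
  With probability at least $9/10$ over $\varphi$, all pairs of nodes
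  $\zeta,\eta$ with $\lambda(\eta)\ge n^{-3}$ satisfy
  \begin{equation*}
    \log(1/\lambda(\zeta))=\OO\big((n\abs{\zeta-\eta}+\log n)\log n\big).
  \end{equation*}
\end{lemma}
\begin{proof}
  The function $\lambda$ does not depend on $\varphi$. Divide the circle into $n$
  closed arcs of equal length. On each arc pick a maximizer $\eta_0$ of
  $\lambda$, and ignore the arc if $\lambda(\eta_0)<n^{-3}$. Otherwise there is a
  unit vector $F\in\K$ with $\abs{F(\eta_0)}\ge1/n$. Since
  $\abs{F(z)}\le\sqrt n\max(1,\abs{z})^n$, the function
  $\Phi(z)=F(\eta_0+z)/F(\eta_0)$ satisfies
  \begin{equation*}
    \log\max_{\abs{z}=2eR}\abs{\Phi(z)}\le\tfrac32\log n+2enR.
  \end{equation*}
  Apply \eqref{eq:cartan} with $\delta=1/(640n^2)$ and all radii $R=2^j/n<4$,
  $j\ge0$, and translate the exceptional discs by $\eta_0$. Over all arcs and
  all $R$ their radii sum to at most $32n\delta$, so they cover at most the
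  fraction $32n\delta$ of the unit circle. The nodes form a uniformly rotated
  regular $2n$-gon. They therefore avoid all discs with probability at least
  $1-64n^2\delta=9/10$.

  Assume that they do. Given $\zeta$ and $\eta$, use an arc containing $\eta$ and
  the smallest of the radii with $R\ge\abs{\zeta-\eta_0}$. Then
  $nR=\OO(1+n\abs{\zeta-\eta})$. The claim follows from \eqref{eq:cartan} and
  $\lambda(\zeta)\ge\abs{F(\zeta)}^2/n\ge\abs{\Phi(\zeta-\eta_0)}^2/n^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The cases $\sigma_{r+1}=0$ and $k=0$ were settled in
  Section~\ref{sec:algorithm}. Write $\tilde s_\zeta=s_\zeta+\tau$, and put
  $\chi_\zeta=0$ at nodes that are not regular. In view of \eqref{eq:tau} and
  Lemmas~\ref{lem:rational} and \ref{lem:algorithm}, it suffices to bound
  $\sum_\zeta U_\zeta^2$ for $U_\zeta=\tilde s_\zeta(1+\abs{\chi_\zeta})$. No
  independence between different nodes is needed.

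  (i) Fix $\varphi$ with the property in Lemma~\ref{lem:rotation}. If
  $\lambda(\eta)\ge n^{-3}$, then Corollary~\ref{cor:weights} gives
  \begin{equation*}
    \Lambda(\zeta)=\OO\big((n\abs{\zeta-\eta}+\log n)\log^2n\big).
  \end{equation*}
  By \eqref{eq:distances} the inner sum in \eqref{eq:sum} is then
  $\OO(n^2\log^3n)$, and the corresponding $m_\eta$ add up to
  $\OO(\tau\log^2n)$. For the other nodes $\eta$ the inner sum is $\OO(n^3)$,
  while $m_\eta=\tau\lambda(\eta)\Lambda(\eta)=\OO(\tau n^{-2})$. Altogether
  \begin{equation*}
    \sum_\zeta\tilde s_\zeta^2=\OO(\tau^2n^2\log^5n).
  \end{equation*}
  Let $Y_\zeta=\max(\abs{\chi_\zeta}-1,0)$. By Lemma~\ref{lem:projector}(i), all
  $Y_\zeta^2$ are at most $20n$ with probability at least $9/10$, and
  $\EE\min(Y_\zeta^2,20n)\le\log(1+20n)$. Since
  $U_\zeta\le\tilde s_\zeta(2+Y_\zeta)$, Markov's inequality gives
  $\sum_\zeta U_\zeta^2=\OO(\tau^2n^2\log^6n)$ with probability at least $8/10$
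  over $\Omega$. The total probability is at least $7/10$.

  (ii) For $w_j=1$, \eqref{eq:local} and \eqref{eq:mass} give
  $\Lambda(\zeta)\le7$ and $\sum_\eta m_\eta\le(8+4k)\tau$. By \eqref{eq:sum},
  \eqref{eq:distances} and the Cauchy--Schwarz inequality,
  \begin{equation*}
    S:=\sum_\zeta\tilde s_\zeta=\OO\big(\tau n^{3/2}\sqrt k\big).
  \end{equation*}
  By Lemma~\ref{lem:projector}(ii) there is an absolute constant $c$ with
  $\PP(U_\zeta>t)\le c\tilde s_\zeta/t$ for all $t>0$. With probability at least
  $9/10$ all $U_\zeta$ are therefore at most $T=10cS$. Integrating the tail bound
  gives $\EE\sum_\zeta\min(U_\zeta,T)^2\le2cST$. Hence
  $\sum_\zeta U_\zeta^2=\OO(S^2)$ with probability at least $8/10$.
\end{proof}

The theorem gives a structured meaning to the output of rank revealing
elimination. For parameters $\rho\ge1$ and $\beta>0$, the algorithm of
\cite{schork2018} finds a nonsingular $r\times r$ submatrix whose Schur
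complement has entries of modulus at most $\rho\beta$ and whose inverse has
entries of modulus at most $\rho/\beta$ \cite[Lemma~3.1]{schork2018}.

\begin{corollary}
  \label{cor:elimination}
  Suppose that this algorithm returns $r$ with $0<r<n$ for a real $n\times n$
  Hankel or Toeplitz matrix. Then a real matrix of the same structure and of rank
  at most $r$ lies within Frobenius distance $\OO(n^3)\rho\beta$, whereas every
  matrix of rank less than $r$ has distance at least $\beta/(\rho r)$.
\end{corollary}
\begin{proof}
  The entrywise bounds imply $\sigma_{r+1}\le n\rho\beta$ and
  $\sigma_r\ge\beta/(\rho r)$. Apply Theorem~\ref{thm:main}(ii) and the
  Eckart--Young theorem.
\end{proof}

\section{Comparison to the Known Exact Cases}
\label{sec:comparison}

In the spectral norm, preserving the structure costs nothing for infinite Hankel
matrices \cite{aak1971} and for the distance of a real Hankel matrix to
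singularity \cite{rump2003}. Two examples show how far the general finite case
is from these results.

The first example shows that the factor jumps from $1$ at $r=n-1$ to order $n$
at $r=n-2$. It uses a Hankel form that is small on a subspace but has no small
Hankel extension. A related obstruction is known for the symbols of truncated
Toeplitz operators \cite{baranov2010}.

\begin{theorem}
  \label{thm:lower}
  For every $n\ge3$ there is a real $n\times n$ Hankel matrix $H$ with
  $\sigma_{n-1}(H)>0$ such that every complex Hankel matrix $\hat H$ of rank at
  most $n-2$ satisfies
  \begin{equation*}
    \norm{H-\hat H}\ge\frac n5\,\sigma_{n-1}(H).
  \end{equation*}
\end{theorem}
\begin{proof}
  Write $n-2=2m+\iota$ with $\iota\in\{0,1\}$. Let $q$ be the real unit vector
  proportional to
  \begin{equation*}
    \sum_{j=0}^m\sin\frac{\pi(j+1)}{m+2}\;z^{2j+\iota}.
  \end{equation*}
  It has degree $n-2$, and $q$ and $zq$ are orthonormal. The sine coefficients
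  form the lowest eigenvector of the second difference matrix. Hence
  $v=(z^2-1)q$ satisfies
  \begin{equation*}
    \norm{v}^2=2-2\cos\frac\pi{m+2}\le\Big(\frac{2\pi}{n+1}\Big)^2.
  \end{equation*}
  Split $v=v'+v_nz^n$ with $\deg v'<n$. Then
  $(zq)^2-q^2=q\cdot v'+v_n\,(zq)\cdot z^{n-1}$, where all four factors have
  degree less than $n$. Therefore every Hankel matrix $G$ of order $n$ satisfies
  \begin{equation}
    \label{eq:extension}
    \abs{(zq)^TG(zq)-q^TGq}\le(\norm{v'}+\abs{v_n})\norm{G}
    \le\frac{2\sqrt2\,\pi}{n+1}\norm{G}.
  \end{equation}

  Let $H_0$ be the Hankel matrix of the functional that maps $F$ to the
  coefficient of $z^{n-3}$ in $F\bmod q$. If $a\bmod q$ is nonzero of degree $j$,
  then $a^TH_0z^{n-3-j}\neq0$. So the kernel of $H_0$ is spanned by the columns
  of $Q=\bmat{q&zq}$. The polynomials $q^2$, $zq^2$ and $z^2q^2$ are linearly
  independent, and hence there is a real Hankel matrix $H_1$ with
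  \begin{equation*}
    Q^TH_1Q=\bmat{-1&0\\0&1}.
  \end{equation*}

  Take $H=H_0+tH_1$ and let $t\downarrow0$ with $n$ fixed. In a real orthonormal
  basis ending with $q$ and $zq$, the matrix $H_0$ consists of a nonsingular
  leading block of order $n-2$ and zeros. For $N\to0$ the Schur complement of
  that block in $H_0+N$ is $Q^TNQ+o(\norm{N})$. With $N=tH_1$ this shows that
  $0<\sigma_{n-1}(H)\le t+o(t)$.

  Now let $\hat H$ be a Hankel matrix of rank at most $n-2$. We may assume that
  $\norm{H-\hat H}\le nt$. The Schur complement in $\hat H$ vanishes, so
  $Q^T(\hat H-H_0)Q=o(t)$, uniformly in $\hat H$. Applying \eqref{eq:extension}
  to $G=H-\hat H$ gives
  \begin{equation*}
    \norm{H-\hat H}\ge\frac{n+1}{\sqrt2\,\pi}\,t-o(t).
  \end{equation*}
  As $\sqrt2\,\pi<5$, every sufficiently small $t$ has the stated property.
\end{proof}

The second example shows that Theorem~\ref{thm:main} does not extend to all
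rectangular matrices, even with a bounded aspect ratio.

\begin{theorem}
  \label{thm:rectangular}
  For every odd $m$ there is a real $m\times3m$ Hankel matrix $H$ with
  $\sigma_m(H)\le3m^22^{-m/2}$ whose spectral distance to every Hankel matrix of
  rank less than $m$ is at least $1$.
\end{theorem}
\begin{proof}
  Let $h_t=\sum_\zeta\zeta^t$ for $0\le t\le4m-2$, where $\zeta$ runs over the
  $m$ roots of $z^{2m}=1$ with negative real part. The polynomial $p=(1+z)^{m-1}$
  has $\norm{p}\ge2^{m-1}/\sqrt m$, and $\abs{p(\zeta)}\le2^{(m-1)/2}$ at these
  roots. The entries of $H^Tp$ are $\sum_\zeta\zeta^tp(\zeta)$, so
  \begin{equation*}
    \sigma_m(H)\le\norm{H^Tp}/\norm{p}\le\sqrt3\,m^22^{-(m-1)/2}\le3m^22^{-m/2}.
  \end{equation*}
  The same sequence defines a square Hankel matrix $S$ of order $2m$. The vectors
  $(\zeta^t)_{t<2m}$ are orthogonal, so $S$ has $m$ singular values equal to
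  $2m$.

  Let $\hat H$ be an $m\times3m$ Hankel matrix of rank less than $m$, with
  sequence $\hat h$ and square matrix $\hat S$. There is $q\neq0$ of degree less
  than $m$ with $\hat h(qF)=0$ whenever $\deg F<3m$. Then $q,zq,\ldots,z^mq$ lie
  in the kernel of $\hat S$, and $\rank\hat S<m$. Consequently
  $\norm{S-\hat S}\ge2m$, which forces $\abs{h_t-\hat h_t}\ge1$ for some $t$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For square Hankel and Toeplitz matrices, the singular values determine the
distance to the structured matrices of each rank up to a polynomial factor. By
Theorems~\ref{thm:main} and \ref{thm:lower}, the worst factor over all matrices
and ranks lies between $n/5$ and $\OO(n\log^3n)$ for complex approximations, in
both the spectral and the Frobenius norm. For real approximations it lies
between $n/5$ and $\OO(n^2)$, and the right order is not determined here. It is
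also left open whether the spectral factor can be bounded by a polynomial in $r$
alone, and whether Hermitian symmetry or definiteness can be kept in addition to
the structure. The algorithm has been analysed in exact arithmetic only and has
not been implemented.

\end{document}
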